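# A Short Proof of the 3-approximation for the Min Max Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Roche, and of Cao, Roche, and Su, that min max correlation clustering on complete graphs has a combinatorial 3-approximation. Their algorithm guesses the optimal value $\phi$, and their analysis rests on a case study of the intersection of three neighborhoods. We analyze the same algorithm with one observation in its place: two disjoint clusters of size greater than $2\phi$ differ in more than $4\phi$ elements. The argument is self-contained and recovers the $O(n^2D\log D\log n)$ runtime. As a supplement, we lower the runtime to $O((n+m)\log n)$ without randomization. Here $n$, $m$, and $D$ are the number of vertices, the number of positive edges, and the maximum positive degree.

## 1 Introduction

An instance of correlation clustering is a complete graph in which every edge carries a sign. A positive edge asks for its endpoints to share a cluster, and a negative edge asks for them to be separated. A partition of the vertices *disagrees* with an edge if it refuses that request, and $\rho(v)$ counts the disagreements at the vertex $v$.

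Minimizing the $l_1$-norm of $\rho$ is the original problem of Bansal, Blum, and Chawla [1]. Puleo and Milenkovic [8] considered general $l_p$-norms. The case $p=\infty$ is *min max correlation clustering*. It suits applications such as recommendation, where a small total error does not excuse serving one user badly.

Puleo and Milenkovic [8] proved this problem NP-hard and obtained a ratio of 48 by rounding a linear program. Better roundings gave 7 (Charikar, Gupta, and Schwartz [3]) and then 5 (Kalhan, Makarychev, and Zhou [7]). Among combinatorial algorithms, Davies, Moseley, and Newman [4] reached 40, and Heidrich, Irmai, and Andres [5] reached 4.

The ratio 3 appears in Roche's thesis [9], with runtime $O(n^2D\log D\log n)$, and in the paper of Cao, Roche, and Su [2]. The latter gives a deterministic runtime of $O(mD\log D\log n)$ and a randomized $(3+\epsilon)$-approximation in time $O(m\log^2 n/\epsilon^2)$. These two works use essentially the same correctness proof, and we know of no other.

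We give a shorter proof of the main theorem of [9] (Theorem 4.1 there and here), for the same algorithm and every choice of pivots. No earlier result is assumed.

## 2 Technical Overview

Suppose that some clustering $\mathcal C^*$ has at most $\phi$ disagreements at each vertex. The algorithm groups the vertices of degree at least $3\phi$ and picks a pivot in each group. Each pivot then collects those low-degree neighbors whose neighborhoods are within distance $2\phi$ of its own, where distance is the size of the symmetric difference.

The central difficulty in [2, 9] is to rule out *stealing*, in which a pivot $v$ collects a vertex $w$ that $\mathcal C^*$ places with another pivot $u$. Both works study the triple intersection $N[u]\cap N[v]\cap N[w]$. They prove two inequalities involving it, and then split into cases according to whether its size exceeds $\phi$ ([9, Section 6], [2, Section 3.2]).

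We compare the clusters of $\mathcal C^*$ instead. Although $w$ has low degree, its cluster contains $u$ and therefore has more than $2\phi$ vertices. So does the cluster of $v$. Being disjoint, the two clusters are more than $4\phi$ apart. Each neighborhood is within $\phi$ of its own cluster, so $N[w]$ and $N[v]$ are more than $2\phi$ apart, and $v$ cannot collect $w$.

There is a second saving at the end. The earlier proof bounds the distance from an output cluster both to its pivot's neighborhood and to the matching optimal cluster, and then treats two kinds of vertices separately. The first bound alone handles every vertex.

The remaining ingredients are known, and we reprove them:

- Vertices in one cluster of $\mathcal C^*$ have neighborhoods within distance $2\phi$, and vertices in different clusters have neighborhoods sharing at most $2\phi$ elements. This is [5, Lemma 1], where the first fact is traced to [4].
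- The description of the groups, the bound at the pivot, and the closing estimate $2\phi+\phi$ come from [2, 9]. That estimate follows the pattern of the bottleneck algorithms of Hochbaum and Shmoys [6].

## 3 Preliminary Definitions

Let $G^+=(V,E^+)$ be the graph of positive edges, given by adjacency lists. It has $n$ vertices, $m$ edges, and maximum degree $D$. All degrees are taken in $G^+$, and $\phi\ge 0$ is an integer.

**Definition 1.** *The set $N[u]$ consists of $u$ and its neighbors in $G^+$.*

**Definition 2.** *A clustering $\mathcal C$ is a partition of $V$, and $C_u$ is its part containing $u$. We write*

$$\rho_{\mathcal C}(u)=|N[u]\,\Delta\, C_u|,\qquad \mathrm{obj}(\mathcal C)=\max_{u\in V}\rho_{\mathcal C}(u),\qquad \mathrm{OPT}=\min_{\mathcal C}\mathrm{obj}(\mathcal C).$$

**Definition 3.** *Vertices $u,v$ are* similar *if $|N[u]\,\Delta\, N[v]|\le 2\phi$. A cluster is* large *if it has more than $2\phi$ vertices.*

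**Lemma 3.1.** *Finite sets $A,B,C$ satisfy $|A\,\Delta\, C|\le |A\,\Delta\, B|+|B\,\Delta\, C|$.*

*Proof.* If $A$ and $C$ differ on an element, then $B$ differs on it from one of them. ∎

## 4 Algorithm

Let $V_{high}$ be the set of vertices of degree at least $3\phi$, so that $|N[u]|>3\phi$ for every $u\in V_{high}$. Let $V_{low}=V\setminus V_{high}$. The following is Algorithm 1 of [9]. We only make explicit, in Step 4, that the output must be a partition.

> **Algorithm 1.** Input: $G^+$ and $\phi$.
>
> 1. While some $u\in V_{high}$ is in no group, form the group $\{v\in V_{high}: |N[u]\cap N[v]|>2\phi\}$, which contains $u$. Call the groups $L_1,\dots,L_t$.
> 2. For $i=1,\dots,t$, choose any *pivot* $u_i\in L_i$. Let $R_i$ consist of the vertices of $V_{low}\cap N[u_i]$ that are similar to $u_i$ and lie in no earlier $R_j$. Put $K_i=L_i\cup R_i$.
> 3. Let $\mathcal C$ consist of $K_1,\dots,K_t$ and a singleton for each remaining vertex.
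> 4. If $\mathcal C$ is a partition with $\mathrm{obj}(\mathcal C)\le3\phi$, return it. Otherwise report "$\mathrm{OPT}>\phi$".

**Theorem 4.1.** *If $\mathrm{OPT}\le\phi$, then Algorithm 1 returns a clustering $\mathcal C$ with $\mathrm{obj}(\mathcal C)\le 3\phi$.*

*Proof.* Fix a clustering $\mathcal C^*$ with $|N[v]\,\Delta\, C^*_v|\le\phi$ for all $v$. Sections 5–7 prove three statements about it.

1. (Separation of Large Clusters). Two vertices that lie in large clusters of $\mathcal C^*$ are similar if and only if they lie in the same one.
2. (Recovery of the Groups). The clusters $C^*_{u_1},\dots,C^*_{u_t}$ are large and distinct, and $L_i=C^*_{u_i}\cap V_{high}$.
3. (No New Disagreements at Pivots). $N[u_i]\,\Delta\, K_i\subseteq N[u_i]\,\Delta\, C^*_{u_i}$.

The groups are disjoint by statement 2, and the sets $R_i$ are disjoint by construction, so $\mathcal C$ is a partition. A vertex $v$ left over in Step 3 is in $V_{low}$, so $\rho_{\mathcal C}(v)=\deg(v)\le3\phi$.

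Every $v\in K_i$ is similar to $u_i$. This holds by definition for $v\in R_i$, and by statements 1 and 2 for $v\in L_i$. Lemma 3.1 and statement 3 now give

$$\rho_{\mathcal C}(v)=|N[v]\,\Delta\, K_i|\le |N[v]\,\Delta\, N[u_i]|+|N[u_i]\,\Delta\, K_i|\le 2\phi+\phi. \qquad ∎$$

## 5 Separation of Large Clusters

**Theorem 5.1.** *If $C^*_u$ and $C^*_v$ are large, then $u$ and $v$ are similar if and only if $C^*_u=C^*_v$.*

*Proof.* We use Lemma 3.1 in both directions. If $C^*_u=C^*_v$, then $|N[u]\,\Delta\, N[v]|\le\phi+\phi$. Otherwise the two clusters are disjoint, and

$$|N[u]\,\Delta\, N[v]|\ \ge\ |C^*_u\,\Delta\, C^*_v|-2\phi\ =\ |C^*_u|+|C^*_v|-2\phi\ >\ 2\phi. \qquad ∎$$

## 6 Recovery of the Groups

**Theorem 6.1.** *The clusters $C^*_{u_1},\dots,C^*_{u_t}$ are large and distinct, and $L_i=C^*_{u_i}\cap V_{high}$.*

*Proof.* Let $u,v\in V_{high}$. Since $|C^*_u|\ge |N[u]|-\phi>2\phi$, the cluster $C^*_u$ is large. If $C^*_u=C^*_v$, then $u$ and $v$ are similar, so

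$$2|N[u]\cap N[v]|=|N[u]|+|N[v]|-|N[u]\,\Delta\, N[v]|>4\phi.$$

If $C^*_u\ne C^*_v$, then no vertex lies in both clusters, so

$$|N[u]\cap N[v]|\le |N[u]\setminus C^*_u|+|N[v]\setminus C^*_v|\le2\phi.$$

Hence the group formed from $u$ is $C^*_u\cap V_{high}$. Each new group starts from an ungrouped vertex, so no cluster is used twice. ∎

## 7 No New Disagreements at Pivots

**Theorem 7.1.** *For every $i$, we have $N[u_i]\,\Delta\, K_i\subseteq N[u_i]\,\Delta\, C^*_{u_i}$.*

*Proof.* The claim is equivalent to

$$N[u_i]\cap C^*_{u_i}\ \subseteq\ K_i\ \subseteq\ N[u_i]\cup C^*_{u_i}.$$

The right inclusion holds because $R_i\subseteq N[u_i]$ and $L_i\subseteq C^*_{u_i}$. For the left one, take $w\in N[u_i]\cap C^*_{u_i}$. If $w\in V_{high}$, then $w\in L_i$ by Theorem 6.1. If $w\in V_{low}$, then $w\in R_i$, because by Theorems 5.1 and 6.1 it is similar to $u_i$ and to no other pivot. ∎

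This completes the proof of Theorem 4.1.

**Remark.** The argument also gives the version with approximate tests in [2, Theorem 3.4]. There, $V_{high}$ consists of the vertices of degree above $(3+\eta)\phi$. The groups are the connected components of $V_{high}$ under a test that accepts distances up to $2\phi$ and rejects those above $(2+2\eta)\phi$. The test in Step 2 accepts distances up to $2\phi$ and rejects those above $(2+\eta)\phi$.

Clusters of $\mathcal C^*$ that meet $V_{high}$ now have more than $(2+\eta)\phi$ vertices, so the lower bound in Section 5 becomes $(2+2\eta)\phi$. On vertices of these clusters, both tests therefore accept exactly the pairs in a common cluster. This gives Theorem 6.1 at once, and Theorem 7.1 follows as before. The closing estimate becomes $(2+\eta)\phi+\phi=(3+\eta)\phi$.

## 8 Runtime Analysis

**Theorem 8.1.** *Algorithm 1 with a binary search on $\phi$ finds a 3-approximation in time $O((n+mD)\log n)$.*

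Since $m\le n^2$, this is within the $O(n^2D\log D\log n)$ bound of [9].

*Proof.* We count common neighbors as in [5]. For each $u$, scan $N[x]$ for every $x\in N[u]$. A vertex $v$ is seen exactly $|N[u]\cap N[v]|$ times. This lists all nonzero intersection sizes in time $O(\sum_x|N[x]|^2)=O(n+mD)$. The identity $|A\,\Delta\, B|=|A|+|B|-2|A\cap B|$ turns them into similarity tests.

If two groups overlap we may reject at once. Otherwise Steps 1 and 2 each read every list at most once. Steps 3 and 4 take time $O(n+m)$, by the same identity. One run thus costs $O(n+mD)$.

For the search, maintain integers $a<b$ such that $a<\mathrm{OPT}$ and the run with $\phi=b$ returns a clustering. Start with $a=-1$ and $b=n$. Run the algorithm at $\phi=\lfloor(a+b)/2\rfloor$, and set $b=\phi$ on success and $a=\phi$ on failure. Theorem 4.1 preserves the invariant. After $O(\log n)$ runs we have $b=a+1\le\mathrm{OPT}$, and the clustering found at $b$ has value at most $3\,\mathrm{OPT}$. ∎

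The ratio and runtime of [9] are now established. The last theorem is a supplement: each pivot lies in its own large cluster, whose edges can pay for the pivot's work. The idea of locating a group through paths of length two is from [2].

**Theorem 8.2.** *A 3-approximation can be found deterministically in time $O((n+m)\log n)$.*

*Proof.* It suffices to carry out Steps 1 and 2 in time $O(n+m)$ when $\mathrm{OPT}\le\phi$. A run that exceeds this time bound is then rejected, and any other run is checked by Step 4, so the binary search remains valid.

Take the vertex $u$ that starts a group as its pivot, let $k=|N[u]|>3\phi$, and flag $N[u]$ in an array. We can test any $w$ for similarity to $u$ in time $O(k)$: answer no if $|N[w]|>2k$, and otherwise scan $N[w]$. In time $O(k^2)$ we thus find the set $S$ of vertices of $N[u]$ that are similar to $u$. This is all that Step 2 needs.

To find the group, note that $S$ contains $N[u]\cap C^*_u$, which has at least $k-\phi$ elements. So every $w\in C^*_u$ satisfies

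$$|N[w]\cap S|\ge k-2\phi>k/3.$$

The lists $N[x]$ with $x\in S$ have at most $2k^2$ entries in total, and $w$ occurs in $|N[w]\cap S|$ of them. Scan these lists and keep the vertices that occur more than $k/3$ times. At most $6k$ vertices are kept, and they include all of $C^*_u$. By Sections 5 and 6, the group consists of the kept vertices that are in $V_{high}$ and similar to $u$. The work for $u$, including resetting flags and counters, is therefore $O(k^2)$.

Finally,

$$\sum_{w\in C^*_u}|N[w]|\ \ge\ (k-\phi)(k-2\phi)\ >\ \tfrac29k^2.$$

The pivots lie in distinct clusters of $\mathcal C^*$, so the total work is $O(\sum_{w\in V}|N[w]|)=O(n+m)$. ∎
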